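# Which Runge–Kutta Methods Keep ODELoRA Balanced?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ODELoRA trains a low-rank adapter $BA$ by integrating an ODE that conserves the imbalance $AA^\top-B^\top B$. We ask what happens to this quantity when the gradients are noisy. We work near a nondegenerate minimizer, in any rank, with small bounded noise. The product $BA$ stays near the minimizer for every stable explicit Runge–Kutta method, however unbalanced the factors are. The fate of the factors depends on the sign of a polynomial attached to the Butcher tableau. For matrix sensing with uniformly distributed label noise, all three solvers proposed for ODELoRA (Euler, Heun and classical RK4) make the factors diverge exponentially with probability one. This happens from an exactly balanced start and at arbitrarily small step sizes. The midpoint rule and a modified RK4 instead remove large imbalance exponentially fast, although they have the same cost, order and stability function as Heun's method and classical RK4. We construct methods of arbitrarily high order that do so, at small step sizes, for every Hessian and noise covariance. Drawing a new sample at each stage makes every explicit method diverge at small step sizes.

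## 1 Introduction

Low-rank adaptation (LoRA) [1] writes a weight update as a product $BA$ of two thin matrices. The loss does not determine how scale is shared between them. Gradient flow conserves $D=AA^\top-B^\top B$ [2], and the balanced choice $D=0$ has favorable conditioning [3]. Building on LoRA-Pro [4], Gao and Tan [5] introduced ODELoRA. Its product follows the projected gradient flow, and a Sylvester equation makes its factors conserve $D$. They discretize it by Euler's method, Heun's method and classical RK4. Their convergence theorem uses exact gradients and assumes that the singular values of both factors stay in a fixed compact interval.

These solvers do not conserve $D$ exactly. With exact gradients their errors die out as the iterates converge, but with noisy gradients the errors keep accumulating. For plain stochastic gradient descent (SGD) this effect has been studied. Kunin et al. [6] describe how finite steps break conservation laws, and Ziyin et al. [7, 8] show that noise pulls the factors toward an attracting equilibrium. Li, Wang and Arora [9] derive the slow motion of SGD along a manifold of minimizers. Rhee, Simon and Karkada [10] observe numerically that stochastic Muon can lose balance.

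In numerical analysis, the one-step error of a Runge–Kutta method in a quadratic invariant is classical [11, 12]. Ranocha and Ketcheson [13] expand it to study the energy stability of explicit methods, and construct deterministic problems with unbounded growth. These results do not determine the long-run behavior of $D$. It is an indefinite, matrix-valued invariant, and the errors of the two factors compete.

We therefore ask: *under gradient noise, which discretizations of ODELoRA keep the factors under control?* To our knowledge this question has not been studied. Our contributions are as follows.

1. We prove local stability of the product with no assumption on the conditioning of the factors (Theorem 1).
2. We give a sign criterion that separates exponential divergence of the factors from moment bounds valid for all time. The admissible noise level does not shrink with the step size (Theorem 2).
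3. We evaluate the criterion for the standard solvers and construct restoring methods of arbitrarily high order (Theorem 3).
4. We prove almost sure divergence for the three solvers of [5], and for all explicit solvers that resample between stages (Theorems 4 and 5).

Section 2 fixes the setting, Section 3 introduces the criterion, and Section 4 states the results. Section 5 solves an example and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\dagger$ for the pseudoinverse and $\circ$ for the entrywise product. Fix $1\le r<\min(m,n)$. For $Z=(A,B)$ with $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$ of rank $r$, put
$$W=BA,\quad P=AA^\top,\quad Q=B^\top B,\quad D=P-Q,\quad V=1+\|D\|^2 .$$
Let $P_A^\perp=I-A^\dagger A$ and $P_B^\perp=I-BB^\dagger$. The projection onto the tangent space of the rank-$r$ matrices at $W$ is $\Pi_WG=G-P_B^\perp GP_A^\perp$. Pretrained weights are absorbed into the loss $f(W)$.

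### 2.2 ODELoRA

For $G\in\mathbb R^{m\times n}$, define the linear lift $\mathcal H_Z(G)=(J,K)$ by
$$J=B^\dagger G-XA,\qquad K=P_B^\perp GA^\dagger+BX, \tag{1}$$
where $X$ is the unique solution, necessarily symmetric, of
$$(P+Q)X+X(P+Q)=B^\dagger GA^\top+(B^\dagger GA^\top)^\top. \tag{2}$$
The lift depends only on $\Pi_WG$, and substitution gives
$$BJ+KA=\Pi_WG,\qquad JA^\top+AJ^\top=K^\top B+B^\top K. \tag{3}$$
ODELoRA [5] is the equation $\dot Z=\mathcal H_Z(-\nabla f(W))$. For a sample $\omega$ and a noise level $\nu$, we use the field
$$F(Z;\omega)=\mathcal H_Z\big(-\nabla f(W)-\nu N(W,\omega)\big).$$
By (3), its exact flow conserves $D$ for every $\omega$.

### 2.3 Explicit Runge–Kutta Solvers

Take an explicit tableau $(a_{ij},b_i)$ with $\sum_ib_i=1$, and i.i.d. samples $\omega_t$. One step of size $h$ is
$$F_i=(J_i,K_i)=F\Big(Z_t+h\sum_{j<i}a_{ij}F_j;\ \omega_t\Big),\qquad Z_{t+1}=Z_t+h\sum_ib_iF_i. \tag{4}$$
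All stages use the same sample, except in Theorem 5. Expanding $D_{t+1}$ and using (3) at each stage gives the classical identity [11, 12]
$$D_{t+1}-D_t=h^2\sum_{i,j}\mu_{ij}\big(J_iJ_j^\top-K_i^\top K_j\big),\qquad \mu_{ij}=b_ib_j-b_ia_{ij}-b_ja_{ji}. \tag{5}$$

## 3 The Proposed Criterion and Solvers

### 3.1 Motivation

Let $G$ have independent centered entries of unit variance. Plain SGD uses $(J,K)=(B^\top G,GA^\top)$, for which
$$\mathbb E[JJ^\top-K^\top K]=nQ-mP.$$
For ODELoRA, the components $JP_A^\perp$ and $P_B^\perp K$ contribute
$$(n-r)Q^{-1}-(m-r)P^{-1}$$
to the same expectation. When $r=1$ and $m=n$, the two expressions are $-nD$ and $+(n-1)D/\|W\|^2$. The pseudoinverses thus reverse the balancing effect of noise in an Euler step. By (5), a suitable tableau may reverse it again.

### 3.2 The Balance Polynomial

Define
$$\kappa_i(x)=1-x\sum_ja_{ij}\kappa_j(x),\qquad \phi(x)=\sum_ib_i\kappa_i(x),\qquad R(x)=1-x\phi(x).$$
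Here $R(x)$ is the usual stability function evaluated at $-x$. The *balance polynomial* is
$$\Psi(x,y)=\sum_{i,j}\mu_{ij}\kappa_i(x)\kappa_j(y).$$
Its diagonal satisfies $x^2\Psi(x,x)=R(x)^2-1+2x\sum_ib_i\kappa_i(x)^2$.

We say that a method has *defect order* $q\ge2$ if two conditions hold:

- One step changes $D$ by $O(h^q)$ for every smooth field conserving $D$.
- $\Psi$ has no monomial of degree below $q-2$.

A method of order $p$ has defect order $p+1$ (Appendix C). Heun's method has defect order 4, because the right side of (5) is then $h^2/4$ times a quadratic expression in $F_1-F_2$.

We propose the following member of Kutta's fourth-order family [14], which we call RK4b:
$$\begin{array}{c|cccc}0\\ 1/2&1/2\\ 1/2&7/6&-2/3\\ 1&0&7/4&-3/4\\ \hline &1/6&11/12&-1/4&1/6\end{array}$$
Direct calculation gives the table below. The stage polynomials are listed in Appendix C.

| Method | Order | $q$ | $\Psi(x,x)$ |
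|---|---|---|---|
| Euler | 1 | 2 | $1$ |
| Heun | 2 | 4 | $x^2/4$ |
| Classical RK4 | 4 | 5 | $x^3(x^3+4x^2-8x+24)/576$ |
| Explicit midpoint | 2 | 3 | $-x(2-x)/4$ |
| Kutta's RK3 | 3 | 4 | $-x^2(3-6x-x^2)/36$ |
| RK4b | 4 | 5 | $-x^3(x+4)(8-x^2)/576$ |

### 3.3 Relations to Other Algorithms

Balance can also be imposed by refactorizing after each step, as in BaLoRA [3]. Relaxation methods [15] adjust the step to preserve one scalar quadratic invariant. Replacing Heun's method by the midpoint rule, or RK4 by RK4b, changes only the coefficients of the solver.

## 4 Theoretical Analysis

### 4.1 Stability of the Product

**Assumption 1.** The loss $f$ is $C^\infty$ near a rank-$r$ matrix $W^\star$. Let $T$ be the tangent space there and $\Pi=\Pi_{W^\star}$. We have $\Pi\nabla f(W^\star)=0$, and the Riemannian Hessian $\Lambda:T\to T$ is positive definite.

The full gradient at $W^\star$ need not vanish.

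**Assumption 2.** Near $W^\star$, the map $N(\cdot,\omega)$ and each of its derivatives are bounded uniformly in $\omega$. The vector $\zeta=\Pi N(W^\star,\omega)$ has mean zero and covariance $\Sigma\succ0$ on $T$.

Both assumptions hold throughout. We call the noise *rich* if the support of $\zeta$ contains a neighborhood of $0$.

The main example is the matrix sensing loss of [5], $f(W)=\frac12\|(W-W^\star)S\|^2$ with $SS^\top\succ0$. Adding label noise $\nu E$ gives $N=-ES^\top$. If the entries of $E$ are independent, centered and uniform with variance one, then the noise is rich and $\Sigma=\Lambda$.

We call $(0,h_0]$ a *stable range* if $|R(x)|<1$ for $0<x\le h_0\|\Lambda\|_2$. Positive constants $c,C,C_0,\rho,\nu_0,V_*$ may depend on the problem, the tableau and $h_0$. **They never depend on $h$, $\nu$, $t$ or the factors.** Near $W^\star$ we use $e=\Pi(W-W^\star)$ as a coordinate on the rank-$r$ matrices. Conditions on $e$ always refer to this chart.

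**Theorem 1.** *Fix a stable range. There are $\rho,\nu_0,c,C,C_0$ such that, for $h\le h_0$, $0\le\nu\le\nu_0$ and $\|e_0\|\le\rho$, the iteration (4) is defined for all $t$ and*
$$\|e_t\|\le(1-ch)^t\|e_0\|+C\nu .$$
*For $\nu>0$, the set $\mathcal S_\nu=\{Z:\|e\|\le C_0\nu\}$ is invariant and is entered within a deterministic number of steps.*

Neither the basin nor the step-size range depends on the imbalance. By the Markov property, it suffices from now on to start in $\mathcal S_\nu$. On this set, the largest singular value among the two factors is comparable to $V^{1/4}$ and the smallest to $V^{-1/4}$ (Lemma 1). So $V$ measures the failure of the boundedness assumption in [5].

### 4.2 Stability of the Factors

Let $(\lambda_\alpha,u_\alpha)$ be an orthonormal eigensystem of $\Lambda$, and write operators on $T$ in this basis. With $R_\alpha=R(h\lambda_\alpha)$, set
$$(\Psi_h)_{\alpha\beta}=h^{2-q}\Psi(h\lambda_\alpha,h\lambda_\beta),\qquad (\Sigma_h)_{\alpha\beta}=\frac{2-R_\alpha-R_\beta}{1-R_\alpha R_\beta}\,\Sigma_{\alpha\beta},\qquad \Xi_h=\Psi_h\circ\Sigma_h .$$
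These matrices are bounded on every stable range.

**Definition 1.** A method is *repelling* on a stable range if $\Xi_h\succeq cI$ throughout that range. It is *restoring* if $\Xi_h\preceq-cI$ throughout that range.

Put $\eta=h^q\nu^2$ and $\gamma=(\min(m,n)-r)/\|W^\star\|_2^2$. Let $\mathcal E$ be the event $\{\|D_t\|\to\infty\}$.

**Theorem 2.** *Consider a restoring or repelling method. There is $\nu_0>0$ such that the following holds for all $0<\nu\le\nu_0$, $h\le h_0$ and $Z_0\in\mathcal S_\nu$.*

*(a) If the method is restoring, then with $z=c/\eta\ge1$,*
$$\big(\mathbb E\,V_t^{\,z}\big)^{1/z}\le2\exp(-c\eta t)\,V_0+C\qquad\text{for all }t.$$

*(b) If the method is repelling, there is $V_*$ such that $V_0\ge V_*$ implies $\mathbb P(\mathcal E)\ge1-\exp(-c/\eta)$. For every start, almost surely on $\mathcal E$,*
$$0<\big(\gamma\lambda_{\min}(\Xi_h)-C\nu\big)\eta\le\liminf_{t\to\infty}\frac{\log\|D_t\|}{t}\le\limsup_{t\to\infty}\frac{\log\|D_t\|}{t}\le C\eta. \tag{6}$$

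In case (a), Markov's inequality and a union bound show that a balanced start keeps $V_t$ bounded for $\exp(c/\eta)$ steps, with probability at least $1-\exp(-c/\eta)$. In case (b), the loss gives no warning of the divergence, by Theorem 1.

### 4.3 Comparisons of Numerical Solvers

**Theorem 3.**

*(a) Euler's and Heun's methods are repelling on every stable range.*

*(b) If $\Lambda\Sigma=\Sigma\Lambda$, then on every stable range classical RK4 is repelling, while the midpoint rule and RK4b are restoring.*

*(c) For every $\ell\ge1$ there is an explicit method of order $2\ell+1$ with the following property: for every $\Lambda$ and $\Sigma$, it is restoring on some stable range. For $\ell=1$, Kutta's RK3 is such a method.*

The commutation hypothesis covers isotropic noise and noise with covariance proportional to the Hessian. Heun's method and the midpoint rule have the same $R$, as do RK4 and RK4b. Order and linear stability therefore cannot detect the difference.

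For the solvers of [5], the threshold $V_*$ can be removed. Let $T_B=\{u\in T:(W^\star)^\top u=0\}$.

**Theorem 4.** *Suppose the noise is rich, and consider one of the following cases.*

1. *Euler's or Heun's method, on any stable range.*
2. *Classical RK4 on any stable range, where $\Lambda\Sigma=\Sigma\Lambda$ and $\Lambda$ has an eigenvector in $T_B$.*
3. *Classical RK4, where $\Lambda\Sigma=\Sigma\Lambda$ and $h_0$ is sufficiently small.*

*There is $\nu_0>0$ such that (6) holds almost surely for all $0<\nu\le\nu_0$, $h\le h_0$ and $Z_0\in\mathcal S_\nu$. This includes exactly balanced starts.*

In matrix sensing, $\Lambda u=\Pi(uSS^\top)$, so $\Lambda$ preserves $T_B$. With uniform label noise, all three solvers of [5] therefore diverge on every stable range.

### 4.4 Resampling Between Stages

The restoring effect relies on cancellation between stages. Independent samples destroy it.

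**Theorem 5.** *Take any explicit method of order at least two, and use an independent sample at each stage. If the noise is rich, then Theorem 1 remains true for sufficiently small $h_0$ and $\nu_0$. Moreover, for $\nu>0$ and every $Z_0\in\mathcal S_\nu$, almost surely,*
$$ch^2\nu^2\le\liminf_{t\to\infty}\frac{\log\|D_t\|}{t}\le\limsup_{t\to\infty}\frac{\log\|D_t\|}{t}\le Ch^2\nu^2 .$$
*The same conclusions hold for first-order methods.*

Every explicit method then diverges at a rate of the same order as Euler's.

## 5 A Solvable Example

The next result describes how the imbalance develops from a balanced start. For $\sigma>0$ and $y\in\mathbb R$, put $p_\pm=\frac12\big(\sqrt{y^2+4\sigma^2}\pm y\big)$ and
$$\varphi(y)=\frac{\big(n-\frac{r+1}2\big)p_+-(m-r)p_-}{\sigma^2}-\frac{(r+1)\,y}{2(y^2+4\sigma^2)} .$$

**Theorem 6.** *Let $f(W)=\frac12\|W-W^\star\|^2$ and $\Sigma=I$, and let all $r$ nonzero singular values of $W^\star$ equal $\sigma$. Fix $h$ in a stable range, and start in $\mathcal S_\nu$ with $D_0=0$. As $\nu\to0$, the process $D_{\lfloor\tau/\nu^2\rfloor}$ converges in probability, uniformly for bounded $\tau$, to $y(\tau)I$, where*
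$$y'=\frac{2h^2\Psi(h,h)}{1+R(h)}\,\varphi(y),\qquad y(0)=0 .$$

We have
$$\varphi(0)=\frac{2(n-m)+r-1}{2\sigma},\qquad \varphi'\ge\frac{\min(m,n)-r-(r+1)/8}{\sigma^2}.$$
Suppose that $\varphi(0)\ne0$ and that the lower bound on $\varphi'$ is positive. This holds, for example, when $m=n\ge2r\ge4$.

For the three repelling solvers, $|y|$ grows exponentially. With probability tending to one, the iterates cross $V_*$ within $O(\nu^{-2})$ steps and then diverge by Theorem 2(b). This conclusion does not need rich noise.

The midpoint rule and RK4b follow the same scalar field in the opposite direction, and $y$ converges to the unique zero of $\varphi$. Thus a restoring method selects a bounded imbalance, which is generally nonzero.

## 6 Conclusion and Discussions

The ODELoRA flow conserves the imbalance, so its long-run behavior under noise is set by the discretization error. The balance polynomial identifies the direction of that error. For a two-stage solver our results favor the midpoint rule over Heun's method, and for a four-stage solver they favor RK4b over classical RK4. The stages should share a sample.

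The analysis is local and assumes a constant step size and small bounded noise. The threshold $\nu_0$ may depend on the dimensions. We have not classified the case of indefinite $\Xi_h$, and we report no experiments on neural networks.

## Appendix A. Proof for Theorem 1

The set of factorizations of $W^\star$ is not compact. We first show that the lift is uniformly smooth on it after a linear change of variables.

Let $\mathcal G$ consist of the matrices $g=O\operatorname{diag}(\sqrt{\pi_i})$ with $O$ orthogonal and $\pi_1\ge\dots\ge\pi_r>0$. Write $g\cdot(\bar A,\bar B)=(g\bar A,\bar Bg^{-1})$, and define the compact set
$$\mathcal K=\{\bar Z:\ \bar A\bar A^\top=I,\ \bar B\bar A=W^\star\}.$$

Given $Z$ with $e$ small, choose $g\in\mathcal G$ with $gg^\top=P$ and write $Z=g\cdot\bar Z$. Then $\bar A$ has orthonormal rows and $\bar B=W\bar A^\top$. The row space depends smoothly on $W$, so
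$$\|\bar Z-\bar Z^\circ\|\le C\|e\|\quad\text{for some }\bar Z^\circ\in\mathcal K. \tag{7}$$
We put $Z^\circ=g\cdot\bar Z^\circ$.

**Lemma 1.** *On a fixed neighborhood of $\mathcal K$, the map $\bar Z\mapsto g^{-1}\cdot\mathcal H_{g\cdot\bar Z}$ and each of its derivatives are bounded uniformly in $g\in\mathcal G$. On the same neighborhood, $\|g\|^2+\|g^{-1}\|^2$ is comparable to $\sqrt{V(g\cdot\bar Z)}$.*

*Proof.* The second claim follows from $P=g\bar Pg^\top$, $Q=g^{-\top}\bar Qg^{-1}$ and
$$\|P\|^2+\|Q\|^2=\|D\|^2+2\|W\|^2. \tag{8}$$

For the first claim, orthogonal equivariance lets us take $O=I$. With $Y=g^{-1}Xg$, the rescaled lift is
$$\big(\bar B^\dagger G-Y\bar A,\ \ P^\perp_{\bar B}G\bar A^\dagger+\bar BY\big).$$
It therefore suffices to control $Y$. Put
$$\tau_{ij}=\frac{\pi_j}{\pi_i+\pi_j},\qquad\theta_{ij}=\frac{\pi_i\pi_j}{1+\pi_i\pi_j}.$$
Symmetry of $X$ means $\pi_iY_{ij}=\pi_jY_{ji}$. Equivalently, $Y=\tau\circ L$ with $L=Y+Y^\top$. Multiplying entry $(i,j)$ of (2) by $\sqrt{\pi_i\pi_j}/(1+\pi_i\pi_j)$ gives
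$$\theta\circ(Y\bar P+\bar PY^\top)+(1-\theta)\circ(\bar QY+Y^\top\bar Q)=\theta\circ\big(\bar B^\dagger G\bar A^\top+(\bar B^\dagger G\bar A^\top)^\top\big). \tag{9}$$
We claim that the left side, as a linear operator on symmetric matrices $L$, has an inverse bounded uniformly in $\pi$ and $\bar Z\in\mathcal K$.

Suppose not. Pass to a subsequence along which $\bar Q$, $\theta$, $\tau$, all ratios $\pi_i/\pi_j\in[0,\infty]$ and a unit approximate null vector $L$ converge. In the limit $\bar P=I$ and $\bar Q\succ0$. With $L'=\bar QY+Y^\top\bar Q$, we get $\theta\circ L+(1-\theta)\circ L'=0$. Since $0\le\theta_{ij}\le1$,
$$L_{ij}L'_{ij}\le0\quad\text{for all }i,j. \tag{10}$$

Let $y_j$ be the columns of $Y$, and let $j_0$ be the last index with $y_{j_0}\ne0$. For $j\le j_0$, put $w_j=\lim\pi_{j_0}/\pi_j\in[0,1]$. As $w_{j_0}=1$,
$$0<\sum_{j\le j_0}w_j\,y_j^\top\bar Qy_j=\sum_{j\le j_0}\sum_iw_j\tau_{ij}L_{ij}(\bar QY)_{ij}.$$
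We split the last sum into two parts.

- For $i>j_0$ we have $y_i=0$, so $(\bar QY)_{ij}=L'_{ij}$. These terms are nonpositive by (10).
- For $i,j\le j_0$, the weight $w_j\tau_{ij}=\lim\pi_{j_0}/(\pi_i+\pi_j)$ is symmetric in $i$ and $j$. These terms sum to $\frac12\sum w_j\tau_{ij}L_{ij}L'_{ij}\le0$.

This contradiction proves the claim.

The coefficients of (9) are smooth in $\bar Z$, uniformly in $\pi$, because $\theta$ and $\tau$ have entries in $[0,1]$. A Neumann series extends the inverse bound to a fixed neighborhood of $\mathcal K$. Differentiating (9) then bounds all derivatives. ∎

Write $(J_\alpha,K_\alpha)=\mathcal H_Z(u_\alpha)$. For a symmetric operator $\Gamma$ on $T$, define
$$\mathcal D_Z[\Gamma]=\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\big(J_\alpha J_\beta^\top-K_\alpha^\top K_\beta\big).$$
By Lemma 1, both $\mathcal D_Z/\sqrt V$ and $D/\sqrt V$ are bounded and have bounded derivatives in $\bar Z$, uniformly in $g$.

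**Lemma 2.** *Let $\epsilon=\|e\|+\nu$ be sufficiently small, let $h\le h_0$, and put $k=-\Lambda e-\nu\zeta$. One step $Z\mapsto Z^+=g\cdot\bar Z^+$ satisfies $\|\bar Z^+-\bar Z\|\le Ch\epsilon$ and*
$$e^+=R(h\Lambda)e-h\nu\phi(h\Lambda)\zeta+O(h\epsilon^2), \tag{11}$$
$$D^+-D=h^q\,\mathcal D_Z[\Psi_h\circ(k\otimes k)]+O\big(h^q\epsilon^3\sqrt V\big). \tag{12}$$

*Proof.* Runge–Kutta steps commute with the linear map $g\cdot{}$, so we work in barred variables with $g$ fixed. The projected velocity is
$$\xi(W)=-\Pi_W(\nabla f+\nu N)=-\Lambda e-\nu\zeta+O(\epsilon^2).$$
By Lemma 1 and induction on the stages, each barred slope is $O(\epsilon)$ and each stage lies within $Ch\epsilon$ of $\bar Z$. In particular, all stages are defined.

Let $\xi_i$ be the projected velocity at stage $i$. By (3), the product at that stage is $W+h\sum_ja_{ij}\xi_j+O(h^2\epsilon^2)$. Induction gives
$$\xi_i=\kappa_i(h\Lambda)k+O(\epsilon^2). \tag{13}$$
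In the same way, $e^+=e+h\phi(h\Lambda)k+O(h\epsilon^2)$, which is (11).

For (12) we must retain the factor $h^q$ in the remainder. For $s\in[0,1]$, take one step from $g\cdot(\bar Z^\circ+s(\bar Z-\bar Z^\circ))$ at noise level $s\nu$. Let $\chi(s,h)$ be the resulting change of $D$, divided by $\sqrt{V(Z)}$.

Lemma 1 and (7) give $\|\partial_s^3\partial_h^q\chi\|\le C\epsilon^3$. By the definition of $q$, we have $\partial_h^j\chi(s,0)=0$ for $j<q$. Hence $\|\partial_s^3\chi\|\le Ch^q\epsilon^3$.

At $s=0$ all slopes vanish. By (13), their $s$-derivatives there are $\mathcal H_{Z^\circ}(\kappa_i(h\Lambda)k')$, where $k'=-\Lambda e'-\nu\zeta$ and $e'=\partial_sW|_{s=0}=e+O(\epsilon^2)$. By (5), the quadratic Taylor polynomial of $\chi$ in $s$ is
$$s^2h^q\,\mathcal D_{Z^\circ}[\Psi_h\circ(k'\otimes k')]/\sqrt{V(Z)}.$$
Replacing $k'$ by $k$ and $Z^\circ$ by $Z$ costs $O(h^q\epsilon^3)$. This proves (12). ∎

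On a stable range, $\|R(h\Lambda)\|_2\le1-2ch$ for some $c>0$. For small $\rho$ and $\nu_0$, (11) therefore gives
$$\|e^+\|\le(1-ch)\|e\|+Ch\nu.$$
Choose $\nu_0$ small relative to $\rho$, take $C_0=2C/c$, and iterate. This proves Theorem 1. ∎

## Appendix B. Proof for Theorem 2

We use a perturbed Lyapunov function [16] and exponential drift estimates in the style of Hajek [17]. Write $\mathbb E_t$ for conditional expectation given the past, and define the symmetric operator $\Theta(Z)$ by
$$\langle\Theta(Z),\Gamma\rangle=\frac2V\langle D,\mathcal D_Z[\Gamma]\rangle.$$
On $\mathcal S_\nu$, Lemmas 1 and 2 give $\|\Theta_t\|\le C$ and $\|\Theta_{t+1}-\Theta_t\|\le Ch\nu$.

**Lemma 3.** *There is an adapted process $U_t=\log V_t+O(\nu^2)$ with*
$$|U_{t+1}-U_t|\le C\eta,\qquad \mathbb E_t[U_{t+1}-U_t]=\eta\big(\langle\Theta_t,\Xi_h\rangle+O(\nu)\big).$$

*Proof.* Put $x_t=e_t/\nu$ and $v_t=-\Lambda x_t-\zeta_t$. Both are bounded. By (12),
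$$\log V_{t+1}-\log V_t=\eta\big(\langle\Theta_t,\Psi_h\circ(v_t\otimes v_t)\rangle+O(\nu)\big). \tag{14}$$
Abbreviate $R=R(h\Lambda)$ and $\phi=\phi(h\Lambda)$, and set
$$\Omega=h^2\sum_{l\ge0}R^l\phi\Sigma\phi R^l.$$
Summing entrywise and using $h\Lambda\phi=I-R$ gives
$$\Sigma_h=\Sigma+\Lambda\Omega\Lambda\succeq\Sigma. \tag{15}$$
By (11),
$$\mathbb E_t[x_{t+1,\alpha}x_{t+1,\beta}]-x_{t,\alpha}x_{t,\beta}=-(1-R_\alpha R_\beta)(x_{t,\alpha}x_{t,\beta}-\Omega_{\alpha\beta})+O(h\nu).$$

Define the corrector
$$(M_t)_{\alpha\beta}=\frac{h\,\lambda_\alpha\lambda_\beta(\Psi_h)_{\alpha\beta}}{1-R_\alpha R_\beta}\,x_{t,\alpha}x_{t,\beta}.$$
Since $1-R_\alpha R_\beta\ge ch$ and $\|x_{t+1}-x_t\|\le Ch$, we have $\|M_t\|\le C$ and $\|M_{t+1}-M_t\|\le Ch$. Also $\mathbb E_t[v_t\otimes v_t]=\Lambda x_t\otimes\Lambda x_t+\Sigma$. Together with (15), these identities give
$$\mathbb E_t\big[\Psi_h\circ(v_t\otimes v_t)+h^{-1}(M_{t+1}-M_t)\big]=\Xi_h+O(\nu). \tag{16}$$

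Take $U_t=\log V_t+(\eta/h)\langle\Theta_t,M_t\rangle$. The change in $\Theta_t$ contributes $O(\eta\nu)$ to its increment. The lemma follows from (14) and (16). ∎

**Lemma 4.** *On $\mathcal S_\nu$, every $\Gamma\succeq0$ satisfies*
$$\langle\Theta,\Gamma\rangle\ge2\gamma\lambda_{\min}(\Gamma)-C\|\Gamma\|(\nu+1/V).$$

*Proof.* For $(J,K)=\mathcal H_Z(G)$,
$$\langle D,JJ^\top-K^\top K\rangle=\|A^\top J\|^2+\|KB^\top\|^2-\|BJ\|^2-\|KA\|^2 .$$
The products $BJ$ and $KA$ are unchanged on passing to barred variables. By Lemma 1, they are $O(\|G\|)$. Thus $\Theta=\Theta_++O(1/V)$, where $\Theta_+\succeq0$ represents the form $\frac2V(\|A^\top J\|^2+\|KB^\top\|^2)$. It remains to bound $\operatorname{tr}\Theta_+$ from below.

First suppose $W=W^\star$. The lift vanishes on $T^\perp$, so we may compute the trace over an orthonormal basis of $\mathbb R^{m\times n}$. Keeping only the components $JP_A^\perp=B^\dagger GP_A^\perp$ and $P_B^\perp K=P_B^\perp GA^\dagger$, we obtain
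$$\tfrac V2\operatorname{tr}\Theta_+\ge(n-r)\operatorname{tr}(PQ^{-1})+(m-r)\operatorname{tr}(QP^{-1}).$$
Since $P^{1/2}QP^{1/2}\preceq\|W^\star\|_2^2I$, we have $Q^{-1}\succeq P/\|W^\star\|_2^2$. Likewise $P^{-1}\succeq Q/\|W^\star\|_2^2$. By (8), the right side is at least
$$\gamma(\|P\|^2+\|Q\|^2)\ge\gamma(V-1).$$
For general $Z\in\mathcal S_\nu$, passing from $Z^\circ$ to $Z$ changes $\Theta_+$ and $1/V$ by $O(\nu)$, by Lemma 1 and (7). ∎

Choose $V_1$ large and then $\nu_0$ small. Lemmas 3 and 4 show that, whenever $V_t\ge V_1$, the conditional drift of $U_t$ is at most $-c\eta$ for a restoring method and at least $c\eta$ for a repelling one.

Let $z$ be a sufficiently small constant multiple of $1/\eta$. We use $\exp(s)\le1+s+s^2$ for $|s|\le1$. After decreasing $\nu_0$, we have $z\ge1$.

*Part (a).* If $V_t\ge V_1$, then $\mathbb E_t\exp(zU_{t+1})\le(1-c)\exp(zU_t)$. Otherwise $\exp(zU_{t+1})\le(2V_1)^z$. Hence
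$$\mathbb E\exp(zU_t)\le(1-c)^t\exp(zU_0)+c^{-1}(2V_1)^z .$$
Take $z$-th roots and use $U_t=\log V_t+O(\nu^2)$.

*Part (b).* Set $V_*=2V_1$. The process $\exp(-zU_t)$, stopped when $V_t<V_1$, is a supermartingale. If $V_0\ge V_*$, the probability of ever stopping is at most
$$\exp\big(-z(\log2-C\nu^2)\big)\le\exp(-c/\eta).$$

The martingale part of $U_t$ has bounded increments, so it is almost surely $o(t)$. If the process never stops, then $U_t\to\infty$, and $\mathcal E$ occurs. On $\mathcal E$ we have $1/V_t\to0$. Summing the drifts and applying Lemma 4 gives (6), because $\log V_t=2\log\|D_t\|+o(1)$. ∎

## Appendix C. Proof for Theorem 3

**The standard methods.** In each case $\kappa_1=1$. The remaining stage polynomials are as follows.

| Method | $\kappa_2,\kappa_3,\dots$ |
|---|---|
| Heun | $1-x$ |
| Midpoint | $1-\frac x2$ |
| Kutta's RK3 | $1-\frac x2,\quad 1-x+x^2$ |
| Classical RK4 | $1-\frac x2,\quad 1-\frac x2+\frac{x^2}4,\quad 1-x+\frac{x^2}2-\frac{x^3}4$ |
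| RK4b | $1-\frac x2,\quad 1-\frac x2-\frac{x^2}3,\quad 1-x+\frac{x^2}2-\frac{x^3}4$ |

Kutta's RK3 has $a_{21}=\frac12$, $a_{31}=-1$, $a_{32}=2$ and $b=(\frac16,\frac23,\frac16)$. Substitution gives the table in Section 3.2, as well as
$$\Psi_{\rm Heun}=\frac{xy}4,\qquad\Psi_{\rm RK3}=\frac{xy}{36}\big(-3+3(x+y)+xy\big),$$
$$\Psi_{\rm RK4}=\frac{xy}{576}\big(12(x+y)-8xy+2xy(x+y)+x^2y^2\big). \tag{17}$$

*Part (a).* For Euler's method $\Xi_h=\Sigma_h$, and for Heun's method $\Xi_h=\frac14\Lambda\Sigma_h\Lambda$. Apply (15).

*Part (b).* In a common eigenbasis of $\Lambda$ and $\Sigma$, the matrix $\Xi_h$ is diagonal with entries
$$\frac{2h^{2-q}\Psi(h\lambda_\alpha,h\lambda_\alpha)\,\Sigma_{\alpha\alpha}}{1+R_\alpha}.$$
For the midpoint rule, a stable range has $h_0\|\Lambda\|_2<2$. For RK4b it has $h_0\|\Lambda\|_2<2\sqrt2$, because $R(2\sqrt2)=(23-14\sqrt2)/3>1$. The table in Section 3.2 now gives the asserted signs. They are uniform in $h$, because each entry has a nonzero limit at $h=0$.

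**Defect order.** Let $\mathsf a=(a_{ij})$ and
$$w_{j,l}=\sum_ib_i(\mathsf a^j\mathbf1)_i(\mathsf a^l\mathbf1)_i.$$
This is the elementary weight of the rooted tree with two chains of lengths $j$ and $l$ attached to the root. The tree has $j+l+1$ vertices, and its order condition [18] is $w_{j,l}=1/((j+l+1)\,j!\,l!)$.

The coefficient of $(-x)^j(-y)^l$ in $\Psi$ is
$$w_{0,j}w_{0,l}-w_{j,l+1}-w_{j+1,l}. \tag{18}$$
For a method of order $p$, it vanishes when $j+l\le p-2$. The local error is $O(h^{p+1})$, so $q=p+1$ is a defect order.

*Part (c).* We use Butcher's independence of elementary weights [18], and recall why it holds among explicit methods.

For a rooted tree $\mathfrak t$, the $i$-th stage weight is the sum of $\prod a_{\text{parent},\text{child}}$ over all labelings of its vertices with root label $i$. Take $\mathsf a$ to be the adjacency matrix of a tree $\mathfrak t'$, with indeterminate edge weights and children numbered before parents. Let $i$ be its root. The monomial containing every edge exactly once occurs precisely when $\mathfrak t\cong\mathfrak t'$.

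The stage weights of distinct trees are therefore linearly independent functions of $(\mathsf a,i)$. By placing finitely many such matrices on a block diagonal and choosing $b$, we can prescribe any finite set of elementary weights.

Now impose all order conditions through order $2\ell+1$. Let $\delta_j$ be the error in $w_{j,2\ell+1-j}$, so that $\delta_j=\delta_{2\ell+1-j}$. Prescribe $\delta_j=(-1)^{\ell-j}$ for $0\le j\le\ell$. By (18), the coefficient of $x^jy^{2\ell-j}$ is $-(\delta_j+\delta_{j+1})$. Hence
$$\Psi=-2(xy)^\ell+\text{terms of higher degree}.$$
With $q=2\ell+2$, we have $\Sigma_h\to\Sigma$ and $\Xi_h\to-2\Lambda^\ell\Sigma\Lambda^\ell\prec0$ as $h\to0$. For Kutta's RK3, the limit is $-\frac1{12}\Lambda\Sigma\Lambda\prec0$. ∎

The idea of making the leading energy error a negative square appears in [13].

## Appendix D. Proofs for Theorems 4 and 5

### D.1 Proof for Theorem 4

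Fix $h$ and $\nu$. It suffices to show that, from every point of $\mathcal S_\nu$, the set $\{V\ge V_*\}$ is reached with probability at least some $\varpi(h,\nu)>0$. Indeed, Theorem 2(b) then gives $\mathbb P(\mathcal E\mid\text{past at time }t)\ge\varpi/2$ for every $t$. Lévy's zero–one law yields $\mathbb P(\mathcal E)=1$.

**Step 1: a direction that enlarges $B$.** Fix a unit vector $u\in T_B$, chosen to be an eigenvector in case 2. If $BA=W^\star$, then $B^\dagger u=0$. The lift of $u$ therefore has $X=0$, $J=0$ and $KA=u$. Thus
$$\operatorname{tr}\mathcal D_Z[u\otimes u]=-\|K\|^2\le-1/\|P\|_2.$$
For small $\nu_0$, it follows that $\operatorname{tr}\mathcal D_Z[u\otimes u]\le-c$ on $\mathcal S_\nu\cap\{V\le V_*\}$.

We next choose $\Gamma\succeq0$, bounded uniformly in $h$, such that
$$\operatorname{tr}\mathcal D_Z[\Psi_h\circ\Gamma]\le-c\quad\text{on }\mathcal S_\nu\cap\{V\le V_*\}. \tag{19}$$

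- For Euler's method, take $\Gamma=u\otimes u$.
- For Heun's method, take $\Gamma=4\Lambda^{-1}u\otimes\Lambda^{-1}u$.
- In case 2, with $\Lambda u=\lambda u$, take $\Gamma=h^3\Psi(h\lambda,h\lambda)^{-1}u\otimes u$.

Each of these choices gives $\Psi_h\circ\Gamma=u\otimes u$. In case 3, take
$$\Gamma=48\int_0^\infty\big(\exp(-s\Lambda)\Lambda^{-1}u\big)\otimes\big(\exp(-s\Lambda)\Lambda^{-1}u\big)\,ds.$$
By (17), $\Psi_h\circ\Gamma=u\otimes u+O(h)$. Fix $V_*$ on any stable range and then decrease $h_0$ to obtain (19).

**Step 2: a noise sequence that realizes it.** Write $\Gamma=\sum_{l=1}^dw_l\otimes w_l$, where $d=\dim T$. For a small constant $\varrho>0$, let $\hat\zeta_t$ be the sequence of period $2d$ given by
$$-\varrho w_1,\ \varrho Rw_1,\ \dots,\ -\varrho w_d,\ \varrho Rw_d.$$
By richness, these vectors lie in the support of $\zeta$.

The linear recursion $\hat x^+=R\hat x-h\phi\hat\zeta$ has the periodic solution
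$$0,\ h\varrho\phi w_1,\ 0,\ h\varrho\phi w_2,\ \dots$$
Its velocities $\hat v=-\Lambda\hat x-\hat\zeta$ are $\varrho w_1,-\varrho w_1,\varrho w_2,-\varrho w_2,\dots$.

Consider the event that $\|\zeta_t-\hat\zeta_t\|\le\delta$ for all $t<t_1$. For every finite $t_1$, it has positive probability independent of $Z_0$. On this event, (11) gives
$$\|x_t-\hat x_t\|\le C_0(1-ch)^t+C(\delta+\nu).$$
After a deterministic waiting time, $v_t=\hat v_t+O(\delta+\nu)$. By (12) and (19), each later period spent in $\{V<V_*\}$ changes $\operatorname{tr}D$ by
$$\eta\Big(2\varrho^2\operatorname{tr}\mathcal D_Z[\Psi_h\circ\Gamma]+O(\delta+\nu)\Big)\le-c\eta,$$
provided $\delta$ and $\nu_0$ are small constants. Since $\operatorname{tr}D$ is bounded on $\{V<V_*\}$, the iterates leave this set before a deterministic time $t_1(h,\nu)$. ∎

### D.2 Proof for Theorem 5

Let $\zeta_i$ be the noise at stage $i$, and put $k_i=-\Lambda e-\nu\zeta_i$. The first part of the proof of Lemma 2 gives $\xi_i=k_i+O(h\epsilon+\epsilon^2)$ and
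$$e^+=(I-h\Lambda)e-h\nu\sum_ib_i\zeta_i+O(h^2\epsilon+h\epsilon^2). \tag{20}$$
Theorem 1 follows as before for small $h_0$. On $\mathcal S_\nu$, identity (5) and Lemma 1 give
$$D^+-D=h^2\mathcal D_Z\Big[\sum_{i,j}\mu_{ij}k_i\otimes k_j\Big]+O\big(h^2\nu^2(h+\nu)\sqrt V\big). \tag{21}$$

Put $\mu_*=\sum_{i,j}\mu_{ij}$ and $x=e/\nu$. Explicitness implies $\mu_{ii}=b_i^2$. By independence,
$$\nu^{-2}\,\mathbb E_t\sum_{i,j}\mu_{ij}k_i\otimes k_j=\Big(\sum_ib_i^2\Big)\Sigma+\mu_*\,\Lambda x\otimes\Lambda x.$$
For a method of order at least two, $\mu_*=0$. In general, the last term is removed, up to $O(h+\nu)$, by the corrector
$$M_{\alpha\beta}=\mu_*\frac{\lambda_\alpha\lambda_\beta}{\lambda_\alpha+\lambda_\beta}\,x_\alpha x_\beta,$$
because (20) gives $h^{-1}\mathbb E_t[x_\alpha^+x_\beta^+-x_\alpha x_\beta]=-(\lambda_\alpha+\lambda_\beta)x_\alpha x_\beta+O(h+\nu)$.

Thus Lemma 3 holds with $\eta=h^2\nu^2$, with $(\sum_ib_i^2)\Sigma\succ0$ in place of $\Xi_h$, and with error $O(h+\nu)$. The proof of Theorem 2(b) applies.

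It remains to reach $\{V\ge V_*\}$. Choose $i$ with $b_i\ne0$. Keep the noise at stage $i$ within $\delta$ of $(-1)^t\varrho u$, and keep the other stage noises within $\delta$ of zero. The partial sums of $\sum_l(-1)^l(I-h\Lambda)^l$ are bounded. So (20) gives $x_t=O(h+\delta+\nu)$ after a deterministic waiting time. By (21), each further step in $\{V<V_*\}$ changes $\operatorname{tr}D$ by
$$h^2\nu^2\Big(b_i^2\varrho^2\operatorname{tr}\mathcal D_Z[u\otimes u]+O(h+\delta+\nu)\Big)\le-ch^2\nu^2.$$
We conclude as in D.1. ∎

## Appendix E. Proof for Theorem 6

Here $\Lambda=I$, so $\eta\Xi_h=\nu^2\psi I$ with $\psi=2h^2\Psi(h,h)/(1+R(h))$.

**The drift depends only on $D$.** Suppose $BA=W^\star$. The matrix $PQ$ is similar to $P^{1/2}QP^{1/2}=\sigma^2I$. Hence $PQ=\sigma^2I$ and
$$P=\tfrac12\big(\sqrt{D^2+4\sigma^2I}+D\big),\qquad Q=\tfrac12\big(\sqrt{D^2+4\sigma^2I}-D\big).$$
Moreover, $\mathcal D_Z[I]=\mathbb E[JJ^\top-K^\top K]$, where $(J,K)$ is the lift of a standard Gaussian matrix $G$. By rotational invariance, this expectation depends only on $(P,Q)$, and it does so smoothly. It is therefore a smooth function $\Phi(D)$.

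**The drift at $D=yI$.** Write $A=\sqrt{p_+}\,E_2^\top$ and $B=\sqrt{p_-}\,E_1$, where $E_1,E_2$ have orthonormal columns. Let $G_s$ and $G_a$ be the symmetric and skew parts of $E_1^\top GE_2$. Equation (2) gives
$$X=\frac{\sqrt{p_+/p_-}}{p_++p_-}\,G_s.$$
Substituting in (1),
$$J=\frac1{\sqrt{p_-}}\Big(E_1^\top GP_A^\perp+\Big(G_a+\frac{p_-}{p_++p_-}G_s\Big)E_2^\top\Big),\qquad K=\frac{P_B^\perp GE_2}{\sqrt{p_+}}+\frac{\sqrt{p_+}}{p_++p_-}E_1G_s.$$
Since $\mathbb EG_s^2=\frac{r+1}2I$ and $\mathbb EG_aG_a^\top=\frac{r-1}2I$, we obtain
$$\Phi(yI)=\Big(\frac{n-\frac{r+1}2}{p_-}-\frac{m-r}{p_+}-\frac{r+1}2\,\frac{p_+-p_-}{(p_++p_-)^2}\Big)I=\varphi(y)I .$$

**Averaging.** The function $\varphi$ is globally Lipschitz, so $y(\tau)$ exists for all $\tau$. Fix $\tau_1$, and stop the iteration when $\|D_t\|$ exceeds $1+\sqrt r\max_{\tau\le\tau_1}|y(\tau)|$. With $M_t$ from Lemma 3, put
$$\tilde D_t=D_t+(\eta/h)\,\mathcal D_{Z_t}[M_t].$$
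By (7), (12) and (16), before stopping its increments are $O(\nu^2)$ and have conditional mean
$$\nu^2\big(\psi\,\Phi(D_t)+O(\nu)\big).$$
Over $\tau_1/\nu^2$ steps, Doob's inequality bounds the supremum of its martingale part by $O(\nu)$ in $L^2$. Grönwall's inequality then gives
$$\sup_t\|D_t-y(\nu^2t)I\|=O(\nu)\quad\text{in }L^2,$$
where the supremum is over $t\le\tau_1/\nu^2$ up to the stopping time. The probability of stopping therefore tends to zero, which proves the theorem. ∎
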